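\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Online Learning with Composite Losses and Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a $k$-armed bandit player whose loss is a known function of the
adversarial values of its last $n$ actions, and who competes with an arbitrary
class of $N$ action sequences. Generic methods pay a factor exponential in $n$
or polynomial in $N$. We determine when this price is necessary, for every
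combining function that is a weighted sum of order statistics. This family
includes the minimum, the maximum, the median, and all symmetric functions of
binary values. For fixed $k$, the minimax regret per round over $T$ rounds is
the error of the best polynomial approximation of degree
$\Theta(\sqrt{n\log T})$ to the combining function, up to a polylogarithmic
factor and an additive $\mathrm{poly}(n\log N)\,T^{-1/4}$. In particular, the
median forces nearly linear regret for exponentially many rounds. The minimum
and the maximum admit regret $O(T(n\log N/T)^{1/(2k-1)})$. For the minimum with
two arms this is tight up to logarithmic factors, and we show that the exponent
of $T$ must tend to $1$ as $k$ grows.
\end{abstract}

\section{Introduction}

A player and an adversary meet for $T$ rounds. Before the game starts, the
adversary secretly assigns a \emph{value} $\ell_t(x)\in[0,1]$ to each round $t$
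and each action $x\in[k]=\{1,\dots,k\}$. On round $t$ the player draws an action
$X_t$ and observes the single number $\ell_t(X_t)$. An action affects the loss
for $n$ rounds, through a known \emph{combining function} $g:[0,1]^n\to[0,1]$.
Namely, the loss of an action sequence $x$ on round $t$ is
\[
f_t(x)=g\big(\ell_{t-n+1}(x_{t-n+1}),\dots,\ell_t(x_t)\big),
\]
where $\ell_t\equiv0$ for $t\le0$. We call the rounds $t-n+1,\dots,t$ the
\emph{window} of round $t$. These are the \emph{composite losses} of
\citet{DDKPb} with memory $n-1$, and the feedback is the one used in their lower
bounds.

The player is compared with a known class $\Pi\subseteq[k]^T$ of action
sequences, called \emph{experts}. Its \emph{policy regret} \citep{ADT} is
\[
\E\sum_{t=1}^Tf_t(X)-\min_{\pi\in\Pi}\sum_{t=1}^Tf_t(\pi).
\]
The \emph{minimax regret} is the policy regret of the best player against the
worst values. We write $R_T(g,N)$ for its maximum over classes of at most $N$
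experts. Throughout, $k,n,N\ge2$, logarithms are natural unless a base is shown,
and $c,C$ are positive absolute constants that may differ between occurrences.

\paragraph{Competing with constant actions.}
Most earlier work takes $\Pi$ to be the $k$ constant sequences. Without memory,
the minimax regret is of order $\sqrt T$ \citep{Auer}. With bounded memory,
mini-batching gives $O(T^{2/3})$ \citep{ADT}, and switching costs make this
exponent necessary \citep{CDS,DDKPa}; \citet{Gan} found the exact logarithmic
correction for switching costs. \citet{DDKPb} showed that the combining
functions $\min$ and $\max$ also force the exponent $2/3$, that linear ones do
not, and asked how the difficulty depends on $g$ in general. Their linear result
was extended by \citet{CCCGM}. With constant experts, a long memory costs only a
factor of $n^{1/3}$, since the player can afford to try each expert for a whole
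window.

\paragraph{The price of memory.}
Without memory, bandit algorithms can compete with huge classes, such as
policies that use side information, at a cost of $\sqrt{\log N}$ \citep{Auer}.
With memory, the standard methods either try the experts one by one, or wait
until the player happens to agree with an expert for a whole window. The
resulting bounds are polynomial in $\min\{N,k^n\}$.

If the player sees only its loss $f_t(X)$, this price cannot be avoided. Take
$g=\max$ and a random $n$-periodic sequence $\pi$. Let $\ell_t(\pi_t)=0$ for
$t\ge2$, and let all other values be $1$. With probability at least $1-Tk^{-n}$
the player sees nothing but ones, so its regret is at least $(T-n)(1-Tk^{-n})$.
\citet{MLS} obtain bounds polynomial in the memory against all action sequences,
but for losses that do not change over time. We ask which combining functions
allow regret polynomial in $n$ and $\log N$ when the values are adversarial and
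the player sees the value of its action.

\paragraph{Rank-based combining functions.}
A \emph{profile} is any function $\ph:\{0,\dots,n\}\to[0,1]$. It defines the
combining function
\begin{equation}\label{eq:g}
g(u)=\int_0^1\ph\big(|\{i:u_i>\theta\}|\big)\,d\theta
=\ph(0)+\sum_{j=1}^n\big(\ph(j)-\ph(j-1)\big)u_{(j)},
\end{equation}
where $u_{(1)}\ge\dots\ge u_{(n)}$ are the sorted values. The profiles
$\ind{j\ge1}$, $\ind{j=n}$ and $j/n$ give the maximum, the minimum and the
average. Quantiles and trimmed means have this form, and so does every symmetric
function when the values are binary. We write $R_T(\ph,N)$ for $R_T(g,N)$, and
define
\[
\err_d(\ph)=\min_{\deg P\le d}\ \max_{j\in\{0,\dots,n\}}|\ph(j)-P(j)|.
\]

Our main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) is that for every
profile, every $T\ge10n$ and every $N\ge\min\{2^n,T^{14}\}$,
\begin{equation}\label{eq:main}
\begin{aligned}
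R_T(\ph,N)&\ge\frac{cT}{\log^{5/2}T}\,\err_{C\sqrt{n\log T}}(\ph)-C,\\
R_T(\ph,N)&\le2T\,\err_{c\sqrt{(n\log T)/k}}(\ph)+Cn^{5/3}(\log N)^{1/3}T^{3/4}.
\end{aligned}
\end{equation}
Thus, for fixed $k$, the components of $\ph$ of degree $d$ take
$\exp(\Theta(d^2/n))$ rounds to learn, apart from polynomial factors. Importance
weighting would suggest $\exp(\Theta(d))$. Eq.~\eqref{eq:main} yields a
necessary and sufficient condition for regret of the form
$\mathrm{poly}(n\log N)\,T^{1-\alpha}$ with $\alpha>0$
(Corollary~\ref{cor:char}). For example, the $r$-th largest value admits such a
bound if and only if $\min\{r,n+1-r\}=O(\log n)$.

For the min and max adversaries we prove the sharper bound
\begin{equation}\label{eq:minmax}
R_T(g,N)\le C\,T\Big(\frac{n\log N}{T}\Big)^{1/(2k-1)} .
\end{equation}
With two arms this is $O((n\log N)^{1/3}T^{2/3})$. So the exponent that
\citet{DDKPb} found for $n=2$ and two constant experts remains attainable for
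every memory and every class. With more arms the problem becomes harder: we
prove a lower bound of order $T^{1-1/\log_2k}$ with $n$ and $\log N$ logarithmic
in $T$.

\paragraph{Related techniques.}
Our estimators come from lossy population recovery \citep{DRWY,MS,PSW} and from
the estimation of binomial mixtures by \citet{VKVK}, where the degree
$\sqrt{n\log T}$ appears for the class of all Lipschitz functions. See
\citet{BMTW} for related bounds in secret sharing. Our lower bound hides a good
expert by matching moments, as \citet{HWC} do for combinatorial bandits that
observe only the combined reward. The main new difficulty is to match the upper
bound for \emph{each individual} profile, against a player that chooses what to
observe and need not estimate anything. The key step is an approximation
theorem, Lemma~\ref{lem:jackson}.

\paragraph{Organization.}
Sec.~\ref{sec:est} recalls the two estimators. Sec.~\ref{sec:lower} proves the
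lower bounds. Sec.~\ref{sec:upper} gives the algorithm and the consequences of
Eq.~\eqref{eq:main}, and Sec.~\ref{sec:conc} lists what remains open.

\section{Estimation from Erased Samples}\label{sec:est}

Suppose that the player acts uniformly at random during one window. It then sees
each of an expert's $n$ values independently with probability $1/k$, and this is
true for all experts at once. This section recalls what can be estimated from
such a sample. We include proofs in the form that we need.

Let $S\subseteq[n]$ contain each index independently with probability $1/k$. For
$y\in\{0,1\}^n$, let $|y|$ be its number of ones and $y_S$ its restriction to
$S$. An \emph{$(\eps,V)$-estimator} of $\ph$ is a function $e$ with values in
$[-V,V]$ such that
\[
\forall\,y\in\{0,1\}^n\qquad\big|\E\,e(|S|,|y_S|)-\ph(|y|)\big|\le\eps .
\]
The first lemma is due to \citet{PSW}, and the proof is a constructive form of
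their three-lines argument.

\begin{lemma}\label{lem:psw}
For $0<\eps\le1$, the profiles of $\min$ and $\max$ have
$(\eps,2\eps^{2-k})$-estimators.
\end{lemma}

\begin{proof}
Let $j=|y|$ and $w(z)=(z+1-2k)/(z+1)$. Then
\[
G(z):=\eps^{1-z}\,\E\,w(z)^{|y_S|}=\eps^{1-z}\Big(\frac{z-1}{z+1}\Big)^j
\]
is bounded and holomorphic on the strip $0\le\Re z\le k-1$, and
$G(1)=\ind{j=0}$. Hence $\ind{j=0}=\E\,G(Z)$, where $Z$ is distributed on the
boundary of the strip by harmonic measure seen from $1$ (if $k=2$, then
$Z\equiv1$). On the line $\Re z=0$ we have $|G|\le\eps$, and on the line
$\Re z=k-1$ we have $|w|=1$. So the function
\[
e_0(i)=\Re\E\big[\eps^{1-Z}w(Z)^i\,\ind{\Re Z=k-1}\big]
\]
is bounded by $\eps^{2-k}$, and $|\E\,e_0(|y_S|)-\ind{j=0}|\le\eps$. Take
$e(s,i)=1-e_0(i)$ for $\max$ and $e(s,i)=e_0(s-i)$ for $\min$.
\end{proof}

The second lemma rests on a bound for Bernstein coefficients that is essentially
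Lemma~4.4 of \citet{VKVK}.

\begin{lemma}\label{lem:poly}
For every integer $1\le d\le n$, every profile $\ph$ has an
$(\err_d(\ph),V)$-estimator with $V=2(n+1)^2e^{3kd^2/n}$.
\end{lemma}

\begin{proof}
Let $P$ attain $\err_d(\ph)$, so $|P|\le2$ on $\{0,\dots,n\}$. The polynomial
$B(z)=\E P(\Bin(n,z))$ has degree at most $d$ and is bounded by $2$ on $[0,1]$.
Put $s=\max\{d,\lceil n/k\rceil\}$ and expand
$B(z)=\sum_{i=0}^s\beta_i\binom siz^i(1-z)^{s-i}$. The conditional mean of
$\beta_{|y_S|}$ given $|S|=s$ is a function of $|y|$. When $y$ has independent
Bernoulli$(z)$ coordinates, this function has mean $B(z)$. Since the Bernstein
polynomials are linearly independent, it equals $P(|y|)$. Therefore
\[
e(s',i)=\beta_i\,\ind{s'=s}/\Pr(|S|=s)
\]
has mean $P(|y|)$, and it remains to bound it.

By Bernstein's ellipse inequality, $|B(z)|\le2e^{d\rho}$ for complex $z$, where
$\rho\ge0$ is given by $\cosh\rho=|z|+|1-z|$. For $\theta\in[0,1]$ and real
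$\omega$, let $\mu=1-\theta+\theta e^{\ii\omega}$ and
$z=\theta e^{\ii\omega}/\mu$. Then $\cosh\rho=1/|\mu|$, so
\[
\Big|\sum_i\beta_i\binom si\theta^i(1-\theta)^{s-i}e^{\ii i\omega}\Big|
=|\mu^sB(z)|\le2\sup_{\rho\ge0}\frac{e^{d\rho}}{\cosh^s\rho}\le2e^{d^2/s}.
\]
The case $\mu=0$ follows by continuity. The last step holds because the supremum
is $\exp(s\,\mathrm{KL}(\frac12+\frac d{2s}\,\|\,\frac12))$, and the Bernoulli
divergence satisfies $\mathrm{KL}(a\|p)\le(a-p)^2/(p(1-p))$. Every Fourier
coefficient of the sum obeys the same bound. At $\theta=i/s$ the $i$-th binomial
weight is at least $1/(s+1)$, so $|\beta_i|\le2(n+1)e^{kd^2/n}$. Finally,
$0\le s-n/k\le d$ gives
\[
\Pr(|S|=s)\ge\frac{e^{-n\mathrm{KL}(s/n\|1/k)}}{n+1}\ge\frac{e^{-2kd^2/n}}{n+1}.
\qedhere
\]
\end{proof}

\section{High-Degree Combining Functions Force Large Regret}\label{sec:lower}

We start with an outline. If $\ph$ is far from every low-degree polynomial,
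duality gives two distributions on $\{0,1\}^n$ that have different mean losses
and look alike after erasures. This does not give a regret bound. The player can
follow any one expert and avoid the erasures, so the good expert must be hidden
among many others. All experts share the same $k$ values on each round, so we
cannot prescribe their distributions freely.

We therefore use a very restricted family of instances. Some rounds have fixed
values, the others have fair random bits, and the bits along one expert's path
are tilted by a function with no low-order Fourier coefficients. The tilt is
hard to detect. We then show that this family suffices: if none of its members
changes the mean loss by much, then $\ph$ is close to a polynomial of degree
$O(\sqrt{n\log T})$.

\subsection{The Stochastic Loss Sequence}\label{sec:seq}

Let $(U_i)_{i\in\mathbb Z}$ be independent fair bits. A \emph{test of order
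$r\ge1$} consists of integers $1\le b\le n/3$ and $0\le a\le n-b$, and a
function $h:\{0,1\}^b\to[-1,1]$ whose Fourier--Walsh coefficients $\hat h(I)$
vanish for $|I|<r$. Writing $U=(U_1,\dots,U_b)$, its \emph{advantage} is
\[
\eta=\big|\E\,h(U)\,\ph(a+|U|)\big|.
\]

Fix a test and $T\ge10n$, and divide time into periods of $n$ rounds. The first
$b$ rounds of each period are called \emph{open}. All actions have value $1$ on
the next $a$ rounds, and value $0$ on the rest of the period. Number the open
rounds $1,2,3,\dots$. For $t\ge n$, the window of round $t$ contains $a$ fixed
ones and a run of $b$ consecutively numbered open rounds. The run that ends at
number $i\ge 2b$ appears in $n-b+1$ windows if $b$ divides $i$, and in one
window otherwise.

The tilt will act on blocks of $b$ open rounds. Many windows overlap a block,
and their contributions could cancel, so we choose the position of the blocks
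with care. Define
\[
A_m=\E\,h(U)\,\ph(a+U_{m+1}+\dots+U_{m+b}),\qquad
\bar A_p=\sum_{|m|<b,\ b\,\mid\,m+p}A_m\quad(0\le p<b).
\]
Choose $p$ to maximize $|\bar A_p|$. Since $|\bar A_0|=\eta$, the quantity
$\Gamma=(n-b)\bar A_p+\sum_{p'}\bar A_{p'}$ satisfies
$|\Gamma|\ge(n-2b)|\bar A_p|\ge n\eta/3$. Replacing $h$ by $-h$ if necessary, we
have
\begin{equation}\label{eq:Gamma}
\Gamma\le-n\eta/3 .
\end{equation}
Let $J=\lfloor(\lfloor T/n\rfloor-3)/2\rfloor$, so that
$T/(4n)\le J\le T/(2n)$. For $s\in[J]$, \emph{block} $s$ consists of the open
rounds numbered $2sb+p+1,\dots,2sb+p+b$. No window meets two blocks, and every
window that meets a block lies inside $[T]$.

For $x\in[k]^b$, let $\pi^x$ be the $n$-periodic expert that plays $x$ on every
block and action $1$ on rounds that are not open. Under the measure $\Pr_0$, all
values on open rounds are independent fair bits. The measure $\Pr_x$ differs in
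one respect: independently in each block, the $b$ values of $\pi^x$ have density
$1+h/2$ with respect to the uniform distribution. The adversary uses $\Pr_x$ for
a random $x$. A suitable choice of test gives the following theorem.

\begin{theorem}\label{thm:lower}
For every profile $\ph$, every $T\ge10n$ and every $N\ge\min\{2^n,T^{14}\}$,
\[
R_T(\ph,N)\ge\frac{cT}{\log^{5/2}T}\,\err_{C\sqrt{n\log T}}(\ph)-C .
\]
This holds even with binary values and $n$-periodic experts.
\end{theorem}

\subsection{Analysis}

The first lemma turns a test into regret.

\begin{lemma}\label{lem:plant}
Suppose that $\ph$ has a test of order $r$ with advantage $\eta$. If $T\ge10n$
and $N\ge\min\{k^n,nk^{2r+1}\}$, then
$R_T(\ph,N)\ge\eta T/24-T^{3/2}k^{-r/2}$.
\end{lemma}

The second lemma says that tests detect every obstruction to polynomial
approximation. Let $\eta_L(\ph)$ be the largest advantage of a test of order
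$2L$, or zero if there is no test.

\begin{lemma}\label{lem:jackson}
For every profile $\ph$ and integer $L\ge2$,
\[
\err_{C\sqrt{nL}}(\ph)\le CL^{3/2}(\log n)\,\eta_L(\ph)+Cn^22^{-L}.
\]
\end{lemma}

Both lemmas are proved in Sec.~\ref{sec:tech}. Together they imply the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take $k=2$, by making any further actions copies of action $1$. Let
$L=\lceil3\log_2T\rceil$. Then $n2^{4L+1}\le T^{14}$, so Lemma~\ref{lem:plant}
with $r=2L$ gives
\begin{equation}\label{eq:eta}
R_T(\ph,N)\ge\eta_L(\ph)\,T/24-1 .
\end{equation}
If there is no test, this holds because minimax regret is nonnegative. Now apply
Lemma~\ref{lem:jackson}, using $n^22^{-L}\le1/T$ and
$L^{3/2}\log n\le C\log^{5/2}T$.
\end{proof}

\subsection{Technical Proofs}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
As the values are random, it suffices to consider a deterministic player. Let
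$Q_0$ and $Q_x$ be the laws of its observations under $\Pr_0$ and $\Pr_x$. Under
$\Pr_0$ it sees independent fair bits on the open rounds. So the player and all
experts have the same expected total loss, say $F$. Under $\Pr_x$, the run
shifted by $m$ from a block changes the expected loss of $\pi^x$ by $A_m/2$ in
each window where it appears. By Eq.~\eqref{eq:Gamma}, the expected total loss
of $\pi^x$ is then $F+J\Gamma/2\le F-\eta T/24$. The player's total loss is a
function of its observations, with values in $[0,T]$. Hence, for any class that
contains $\pi^x$, its expected regret under $\Pr_x$ is at least
\begin{equation}\label{eq:tv}
\eta T/24-T\,d_{\mathrm{TV}}(Q_0,Q_x).
\end{equation}

Suppose that in some block the player plays $z\in[k]^b$ and sees
$y\in\{0,1\}^b$. Put $S=\{i:z_i=x_i\}$ and
\[
H_x(y,z)=\E[h(U)\mid U_S=y_S]=\sum_{I\subseteq S}\hat h(I)(-1)^{|y_I|}.
\]
The observations determine the actions. So the conditional likelihood ratio of
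this block, given the earlier observations, is $1+H_x(y,z)/2$. In particular,
$H_x$ has mean zero under $Q_0$. Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$,
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q_0\|Q_x)\le\frac14\sum_{s=1}^J\E_0\,H_x(Y^s,Z^s)^2,
\end{equation}
where $Y^s$ and $Z^s$ are the observations and actions in block $s$.

If $x$ is uniform on $[k]^b$, then $S$ contains each index independently with
probability $1/k$, whatever $z$ is. So $\nu(y)=\E_xH_x(y,z)^2$ does not depend
on $z$, and by Parseval's identity
\[
\E\,\nu(U)=\sum_I\hat h(I)^2k^{-|I|}\le k^{-r}.
\]
We claim that there is a list of at most $N$ points $x$ over which the average
of $H_x(y,z)^2$ is at most $\nu(y)+k^{-r}$ for all $(y,z)$. If $N\ge k^n$, take
all of $[k]^b$. Otherwise draw $\lceil bk^{2r}\log(2k)\rceil\le nk^{2r+1}$
independent uniform points. By Hoeffding's inequality each of the $(2k)^b$ pairs
$(y,z)$ fails with probability at most $(2k)^{-2b}$, which proves the claim. The
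list does not depend on the player.

Let $\Pi$ consist of the experts $\pi^x$ from this list, and draw $x$ uniformly
from it. Each $Y^s$ is uniform under $Q_0$, so the average of Eq.~\eqref{eq:kl}
is at most $Jk^{-r}/2$. By the inequalities of Pinsker and Jensen, the average
of $d_{\mathrm{TV}}(Q_0,Q_x)$ is at most $\sqrt{Tk^{-r}}$. Substitute this in
Eq.~\eqref{eq:tv}.
\end{proof}

To prove Lemma~\ref{lem:jackson} we smooth $\ph$ in small steps, each of which
is a multiple of a test. We then show that the smoothed function is nearly a
polynomial.

Extend $\ph$ by zero to $\mathbb Z$, and write
$\ph(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\omega)e^{\ii j\omega}d\omega$, where
$|\Phi|\le n+1$. A trigonometric polynomial
$K(\omega)=\sum_u\hat K(u)e^{\ii u\omega}$ acts on $\ph$ by
\begin{equation}\label{eq:act}
K\ph(j)=\sum_u\hat K(u)\ph(j+u)
=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\omega)K(\omega)e^{\ii j\omega}d\omega .
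\end{equation}
Let $v=\sin^2(\omega/2)$, and note that $v\ge\omega^2/\pi^2$ on $[-\pi,\pi]$. We
use the maximally flat low-pass filters, familiar from wavelet theory
\citep{Daub},
\[
\Lambda_b(\omega)=\Pr\big(\Bin(b,v)<L\big).
\]
Note that $\Lambda_b\equiv1$ for $b<L$, and that $|\Lambda_b\ph|\le n+1$ for all
$b$.

\begin{lemma}\label{lem:filter}
If $4b\le\min\{j,\,n-j,\,n/6\}$, then
$|\ph(j)-\Lambda_b\ph(j)|\le CL^{3/2}(\log n)\,\eta_L(\ph)$.
\end{lemma}

\begin{proof}
Let $G_m=\binom mLv^L(1-v)^{m-L}$. In a sequence of Bernoulli$(v)$ trials, the
$L$-th success occurs at trial $m$ with probability $\frac LmG_m$. Thus
$1-\Lambda_b=\sum_{m=L}^b\frac LmG_m$, and it suffices to show that
$|G_m\ph(j)|\le C\sqrt L\,\eta_L(\ph)$ for $L\le m\le b$.

The coefficients $\hat G_m(u)$ are real and vanish for $|u|>m$. Since $G_m$ has
a zero of order $2L$ at the origin, they are orthogonal to all polynomials in
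$u$ of degree less than $2L$. To bound them, we shift the contour. For $t\ge0$,
at the points $\omega\pm\ii t$ we have $|v|=(\cosh t-\cos\omega)/2$ and
$|1-v|=(\cosh t+\cos\omega)/2$. Therefore
\[
|G_m(\omega\pm\ii t)|=(\cosh t)^m\,\Pr\big(\Bin(m,v')=L\big),\qquad
v'=\frac12\Big(1-\frac{\cos\omega}{\cosh t}\Big)\ge\frac{v(\omega)}2 .
\]
This probability is at most $\min\{1,2^L(1-v'/2)^m\}\le
\min\{1,2^Le^{-m\omega^2/(4\pi^2)}\}$, whose integral over $\omega$ is at most
$C\sqrt{L/m}$. Taking $t=|u|/m$ and using $\cosh t\le e^{t^2/2}$, we get
\[
|\hat G_m(u)|\le C\sqrt{L/m}\;e^{-t|u|}(\cosh t)^m
\le C\sqrt{L/m}\;e^{-u^2/(2m)}.
\]
On the other hand, $w(u)=\Pr(\Bin(8m,\frac12)=4m+u)$ satisfies, for $|u|\le m$,
\[
w(u)=w(0)\prod_{l=1}^{|u|}\Big(1+\frac{2l-1}{4m-l+1}\Big)^{-1}
\ge\frac{e^{-u^2/(3m)}}{4\sqrt m}.
\]
So for a suitable absolute constant $C_0$, the function
\[
h(y)=\frac{\hat G_m(|y|-4m)}{C_0\sqrt L\;w(|y|-4m)},\qquad y\in\{0,1\}^{8m},
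\]
is bounded by $1$. It is symmetric, and it is orthogonal to all polynomials in
$|y|$ of degree less than $2L$. Symmetrizing a Walsh character on $I$ gives a
polynomial in $|y|$ of degree $|I|$, so $\hat h(I)=0$ for $|I|<2L$. By the
assumption on $b$, this $h$ and $a=j-4m$ form a test of order $2L$. Its
advantage is $|G_m\ph(j)|/(C_0\sqrt L)$.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $1\le L\le n$ and $\kappa>0$, and let $\lambda\in\mathbb C$ satisfy
$|\lambda|^2\le\kappa\Re\lambda$. Then the Chebyshev series of $e^{-\lambda x}$
on $[0,n]$, truncated at degree $D=(\kappa+2)\sqrt{nL}$, has error at most
$4\sqrt n\,e^{-2L}$.
\end{lemma}

\begin{proof}
Put $x=\frac n2(1-\cos\vartheta)$, $\alpha=\Re\lambda$ and
$\rho=\sqrt{L/n}\le1$. For $|\operatorname{Im}\vartheta|\le\rho$,
\[
\Re(\lambda\cos\vartheta)\le\sqrt{\alpha^2+|\lambda|^2\sinh^2\rho}
\le\alpha+\tfrac\kappa2\sinh^2\rho\le\alpha+\kappa\rho^2 .
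\]
So $|e^{-\lambda x}|\le e^{\kappa L}$ on this strip, and the $d$-th Chebyshev
coefficient has modulus at most $2e^{\kappa L-\rho d}$. The sum over $d>D$ is at
most $(4/\rho)e^{\kappa L-\rho D}\le4\sqrt n\,e^{-2L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jackson}]
Assume $L\le n$, since $\err_n(\ph)=0$. Let $\Delta$ be the bound in
Lemma~\ref{lem:filter}. The room for smoothing at $j$ is proportional to the
distance from $j$ to the boundary. We therefore let the length of the filter
depend on $j$, and we make it random. For $0\le j\le n$, define
\[
\psi(j)=\E\,\Lambda_B\ph(j),\qquad B\sim\Bin(j,\gamma),\quad\gamma=1/100 .
\]
Let $j\le2n/3$. If $B<L$ then $\Lambda_B\ph=\ph$, and if $B\le j/16$ then
Lemma~\ref{lem:filter} applies. The Chernoff bound $\Pr(B\ge x)\le2^{-x}$, valid
for $x\ge6\E B$, shows that the remaining case has probability at most $2^{-L}$.
Hence
\begin{equation}\label{eq:psi}
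|\psi(j)-\ph(j)|\le\Delta+(n+2)2^{-L}\qquad(0\le j\le2n/3).
\end{equation}

The random length makes $\psi$ a mixture of exponentials. Indeed, if $\zeta$ is
uniform on the complex circle $|\zeta|=1/2$, then
\[
\E\,\Lambda_B(\omega)=\Pr\big(\Bin(j,\gamma v)<L\big)
=\E_\zeta\Big[(1-\gamma v+\gamma v\zeta)^j\sum_{l=0}^{L-1}\zeta^{-l}\Big].
\]
By Eq.~\eqref{eq:act}, $\psi(j)=\int e^{-\lambda j}d\mu(\lambda)$ for a complex
measure $\mu$ that does not depend on $j$. It has total variation at most
$(n+1)2^L$ and is supported on the points
\[
\lambda=-\ii\omega-\log(1-\gamma v+\gamma v\zeta).
\]
These satisfy $\Re\lambda\ge\gamma v/2$ and
$|\lambda|\le\pi\sqrt v+3\gamma v\le4\sqrt v$. So Lemma~\ref{lem:exp} applies
with $\kappa=3200$. Integrate the truncated series against $\mu$ and take the
real part. This gives a polynomial $P_1$ of degree at most $C\sqrt{nL}$ with
$|P_1-\psi|\le8n^{3/2}2^{-L}$ on $\{0,\dots,n\}$. In particular $|P_1|\le Cn^2$
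on this set, and by Eq.~\eqref{eq:psi},
\[
|P_1(j)-\ph(j)|\le\Delta+Cn^22^{-L}\qquad(0\le j\le2n/3).
\]

The reflection $j\mapsto n-j$ preserves $\eta_L(\ph)$. So there is also a
polynomial $P_2$ with the same properties for $n/3\le j\le n$. To join them, let
$\chi(j)=\Pr(\Bin(18L,j/n)\ge9L)$. This is a polynomial of degree at most
$18L\le18\sqrt{nL}$, with values in $[0,1]$ on $[0,n]$. By Hoeffding's
inequality, $\chi\le e^{-L}$ for $j\le n/3$ and $1-\chi\le e^{-L}$ for
$j\ge2n/3$. Hence $(1-\chi)P_1+\chi P_2$ is within $\Delta+Cn^22^{-L}$ of $\ph$
on all of $\{0,\dots,n\}$.
\end{proof}

\subsection{The Min and Max Adversaries}

For $\min$ and $\max$, the approximation error in Eq.~\eqref{eq:main} is
polynomially small in $T$, so the constant in the degree matters. The next
theorem gives more precise lower bounds.

\begin{theorem}\label{thm:mmlower}
\textup{(a)} Let $g$ be $\min$ or $\max$. If
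$3\lceil\log_k(100T)\rceil\le n\le T/10$ and $N\ge100kT$, then
$R_T(g,N)\ge c\,T^{1-1/\log_2k}-1$.

\textup{(b)} If $k=2$, $n$ is even and $T\ge Cn\log N$, then
$R_T(\min,N)=\widetilde\Omega\big((n\log N)^{1/3}T^{2/3}\big)$, where
$\widetilde\Omega$ hides powers of $\log T$.
\end{theorem}

\begin{proof}
(a) Use the construction of Sec.~\ref{sec:seq} with
$b=\lceil\log_k(100T)\rceil$ and $h(y)=\pm(-1)^{|y|}$. Take $a=0$ for $\max$ and
$a=n-b$ for $\min$, so that $\eta=2^{-b}$. Use all $k^b\le N$ experts and a
uniform $x$. As before, the expected loss of $\pi^x$ under $\Pr_x$ is at most
$F-\eta T/24$. We now bound the player's gain more carefully.

Let $\tau$ be the last round of the first block on which the player plays
exactly $x$, and let $\tau=\infty$ if there is no such block. The event
$\{\tau=t\}$ is determined by the observations before round $t$. Any $b-1$ of
the tilted bits are uniform, so $Q_0$ and $Q_x$ agree on the observations before
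round $\tau$. Thus $\tau$ has the same law under both. The average over $x$ of
$q_x=Q_0(\tau<\infty)$ is at most $Jk^{-b}\le1/(200n)$.

For $t\ge n$, let $E_t$ be the event that the $b$ open values seen in the window
of round $t$ are all $0$ (for $\max$) or all $1$ (for $\min$). The player's loss
is the indicator of $E_t$ or of its complement. Under either law, each observed
open bit is fair given the past, except possibly on the last round of a block,
where each outcome has probability at most $3/4$. A window contains at most one
such round. Since the two laws agree on $E_t\cap\{\tau>t\}$,
\[
|Q_x(E_t)-Q_0(E_t)|\le\tfrac32\,2^{-b}q_x+Q_0(t-n<\tau\le t).
\]
The sum over $t$ is at most $q_x(\frac32\eta T+n)$, whose average is at most
$\eta T/48+1$. So the regret is at least $2^{-b}T/48-1$, and
$2^{-b}\ge T^{-1/\log_2k}/200$.

(b) We use Theorem~1 of \citet{DDKPb}. It states that for $k=n=2$, $g=\min$ and
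horizon $T'$, there are random values against which every player has expected
regret $\widetilde\Omega(T'^{2/3})$ relative to the best constant action.

Cut time into segments of $n/2$ rounds, and set all values to $1$ except on the
first round of each segment. Each window then contains the first rounds of two
consecutive segments. Group the segments into $K=\lfloor\log_2N\rfloor$ epochs
of $T'+1=\lfloor2T/(nK)\rfloor$ segments, and give any leftover rounds the value
$0$. In each epoch, the first rounds of the segments carry the value $0$,
followed by an independent copy of the cited sequence. Let $\Pi$ consist of the
$2^K$ sequences that are constant on each epoch. Each epoch reproduces the cited
game with losses multiplied by $n/2$, and the regrets of the epochs add up. The
total is $Kn\cdot\widetilde\Omega(T'^{2/3})$, as claimed.
\end{proof}

\section{Low-Degree Combining Functions are Learnable}\label{sec:upper}

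Algorithm~\ref{alg} turns an estimator into a player. It uses mini-batches, as
in \citet{ADT}, and explores at a random time in each batch, as in \citet{AK}.
One window of random play provides an estimate for every expert. The algorithm
does not need to know $\pi_t$ before round $t$.

\begin{algorithm}
\caption{\sc Exponential Weights with One Random Window per Batch}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} an $(\eps,V)$-estimator $e$ of $\ph$ and a batch length
$\tau\ge2n$
\STATE set $J=\lfloor T/\tau\rfloor$ and $\lambda=V^{-1}\sqrt{2(\log N)/J}$
\FOR{batch $j=1$ to $J$}
\STATE draw an expert from
$q_j(\pi)\propto\exp\big(-\lambda\sum_{i<j}\hat f_i(\pi)\big)$
\STATE draw $W$ uniformly from the windows contained in the batch
\STATE play independent uniform actions on $W$, and follow the drawn expert
elsewhere
\STATE for each $\pi\in\Pi$, set $S=\{t\in W:X_t=\pi_t\}$ and
\STATE \qquad
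$\hat f_j(\pi)=\int_0^1e\big(|S|,|\{t\in S:\ell_t(X_t)>\theta\}|\big)\,d\theta$
\ENDFOR
\STATE play arbitrarily on the remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
If $\ph$ has an $(\eps,V)$-estimator with $V\ge1$, then for all $T$ and $N$,
\begin{equation}\label{eq:red}
R_T(\ph,N)\le2\eps T+C(nV^2\log N)^{1/3}T^{2/3}.
\end{equation}
Consequently, for all $T$ and $N$, the upper bound in Eq.~\eqref{eq:main} holds
for every profile, and Eq.~\eqref{eq:minmax} holds for $\min$ and $\max$.
\end{theorem}

\begin{proof}
Let $A=V^2\log N$. If $T<8nA$, then Eq.~\eqref{eq:red} follows from $R_T\le T$.
Otherwise run Algorithm~\ref{alg} with $\tau=\lceil(n^2T/A)^{1/3}\rceil$, which
lies in $[2n,T]$.

Let $\bar f_j(\pi)$ be the average of $f_t(\pi)$ over the rounds $t$ whose
window lies in batch $j$. Given $W$ and the earlier batches, the set $S$
contains each round of $W$ independently with probability $1/k$. Apply the
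estimator at each level $\theta$ and integrate. By Eq.~\eqref{eq:g}, the
conditional mean of $\hat f_j(\pi)$ given the earlier batches is within $\eps$
of $\bar f_j(\pi)$. Also $|\hat f_j|\le V$, so exponential weights has regret at
most $V\sqrt{2J\log N}$ on the estimates \citep[Theorem~2.2]{CBL}. Taking
expectations, for every $\pi\in\Pi$,
\[
\E\sum_{j=1}^J\langle q_j,\bar f_j\rangle-\sum_{j=1}^J\bar f_j(\pi)
\le2\eps J+\sqrt{2AJ}.
\]
The total loss of an expert in batch $j$ is within $n$ of $\tau\bar f_j(\pi)$.
The player's loss equals that of the drawn expert, except on the first $n-1$
rounds of the batch and on the at most $2n-1$ rounds whose window meets $W$. The
policy regret is therefore at most
\[
2\eps T+\sqrt{2A\tau T}+5nT/\tau+\tau .
\]
Each of the last three terms is $O((nA)^{1/3}T^{2/3})$, which proves
Eq.~\eqref{eq:red}.

For Eq.~\eqref{eq:main}, use Lemma~\ref{lem:poly} with
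$d=\min\{n,\lfloor\sqrt{(n\log T)/(24k)}\rfloor\}$, or a constant estimator if
$d=0$. Then $(nV^2)^{1/3}\le Cn^{5/3}T^{1/12}$. For Eq.~\eqref{eq:minmax}, let
$\eps=(n\log N/T)^{1/(2k-1)}$. If $\eps>1$ the bound is trivial. Otherwise use
Lemma~\ref{lem:psw}; both terms of Eq.~\eqref{eq:red} are then $O(\eps T)$.
\end{proof}

We can now say exactly which rank-based combining functions avoid the price of
memory.

\begin{corollary}\label{cor:char}
Fix $k\ge2$ and a profile $\ph_n$ for each $n\ge2$. The following are
equivalent.
\begin{itemize}
\item[\textup{(i)}] There are $A,\alpha>0$ such that
$R_T(\ph_n,N)\le A(n\log N)^AT^{1-\alpha}$ for all $n,N,T$.
\item[\textup{(ii)}] There is $B>0$ such that
$\err_{B\sqrt{n\log(n/\eps)}}(\ph_n)\le\eps$ for all $n$ and all $\eps\in(0,1)$.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (ii), and take $\eps=nT^{-c^2/(kB^2)}$, with $c$ as in the upper bound of
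Eq.~\eqref{eq:main}. The approximation error in that bound is then at most
$\eps$ (trivially so if $\eps\ge1$), and (i) follows. Now assume (i), where we
may take $\alpha\le1$. Theorem~\ref{thm:lower} with $N=2^n$ gives
\[
\err_{C\sqrt{n\log T}}(\ph_n)=O\big(n^{2A}T^{-\alpha}\log^{5/2}T\big)
\qquad(T\ge10n).
\]
For a large enough constant $B'$, the right side is at most $\eps$ at
$T=\lceil(n/\eps)^{B'}\rceil$. This gives (ii).
\end{proof}

\paragraph{Order statistics.}
The $r$-th largest value has the profile $\ind{j\ge r}$. Let
$\bar r=\min\{r,n+1-r\}$. \citet{Paturi} and \citet{dW} proved that for
$2^{-n}\le\eps\le1/3$, the least $d$ with $\err_d\le\eps$ is
$\Theta(\sqrt{n\bar r}+\sqrt{n\log(1/\eps)})$. So the conditions of
Corollary~\ref{cor:char} hold if and only if $\bar r=O(\log n)$. More precisely,
in the range of Eq.~\eqref{eq:main},
\begin{align*}
\bar r\le c(\log T)/k\quad&\Longrightarrow\quad
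R_T\le Cn^{5/3}(\log N)^{1/3}\,T^{1-c/k},\\
\bar r\ge C\log T\quad&\Longrightarrow\quad R_T\ge cT/\log^{5/2}T-C .
\end{align*}
For the median, the regret is nearly linear for all $10n\le T\le e^{cn}$, even
against periodic experts.

\section{Conclusion}\label{sec:conc}

\citet{DDKPb} separated the minimum and the maximum from linear combining
functions. When the memory is long and the experts are arbitrary, we found a
different and exponentially large separation. Among rank-based combining
functions, the dividing line is approximability by polynomials of degree about
$\sqrt{n\log T}$. The minimum and the maximum lie on the tractable side of this
line, and the median does not.

Two questions remain open. The first concerns the dependence on the number of
arms. For the min and max adversaries, the best exponent of $T$ in a bound
polynomial in $n$ and $\log N$ lies between $1-1/\log_2k$ and $1-1/(2k-1)$. It
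therefore exceeds $2/3$ for $k\ge9$, but we have not determined it for any
$k\ge3$. The second is to find an analogue of Eq.~\eqref{eq:main} for combining
functions that are not rank-based.

\end{document}
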